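# Limits on the repulsiveness of critical point processes of isotropic Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical point process consists of the critical points, with prescribed indices, of a stationary isotropic Gaussian field with $C^2$ sample paths. We show that no choice of covariance can make such a process very regular in dimension $d\ge2$. The variance of every linear statistic is at least $c_d$ times its value for a Poisson process of the same intensity. The constant $c_d>0$ is not explicit, but depends only on $d$. The bound is non-asymptotic and needs no mixing condition. We then minimize the large-window variance-to-mean ratio over all these fields. As $d\to\infty$, the infimum is $d^{d/2}e^{O(d)}$ for every set of indices, and the random wave model attains it up to an exponentially small relative error. For the process of all critical points we find its exact asymptotic equivalent.

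## 1. Introduction

Repulsive point processes serve as models for regular point patterns and as sources of nodes for numerical integration. In both roles a key feature is that sums over the points fluctuate less than under complete spatial randomness. For determinantal point processes this effect is well understood. The most repulsive stationary models are known [5], and suitable determinantal nodes improve the Monte Carlo rate of convergence [4].

Chevallier, Coeurjolly and Waagepetersen [7] developed the statistical theory of another family, formed by the critical points of a smooth isotropic Gaussian field. They compare the repulsion produced by several covariance functions and prove central limit theorems for linear and bilinear statistics. They leave open the positivity of the limiting variances for general sets of indices. This paper asks how small the variances of linear statistics can become when the covariance function is chosen freely.

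Earlier lower bounds concern one field at a time and windows that grow to infinity. Nicolaescu [15] proved that the limiting variance of the total number of critical points is positive. Lachièze-Rey [12] obtained general variance lower bounds for Gaussian zeros on the line. The closest work is that of Gass [11]. For a fixed, sufficiently smooth isotropic field in dimension $d\ge2$, with all indices counted, he proves that the variance is asymptotically at least of volume order. He shows that the second Wiener chaos gives such a bound except for the random wave model, where the fourth chaos takes over. At the opposite scale, Ladgham and Lachièze-Rey [13] showed that in the plane the random wave model minimizes the pair correlation of all critical points at distance zero. These results leave room for a sequence of covariances, or of test functions, along which the gain over a Poisson process is unbounded.

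Our first contribution, Theorem 1, rules this out for isotropic $C^2$ fields in every dimension $d\ge2$. A single constant works for all covariances, all sets of indices and all integrable test functions. The main difficulty is that the spectrum of the field may be spread over arbitrarily many scales. For each frequency of the test function, we condition on one part of the field and expand in the Wiener chaos of another.

Our second contribution, Theorem 2, solves the large-window extremal problem as $d\to\infty$. Every critical point process is then strongly over-dispersed, and the random wave model is asymptotically the least so. The proof makes the alternative between the second and fourth chaos in [11] quantitative, and computes the fourth chaos from the behaviour of the determinant under linear changes of variables.

Section 2 fixes the notation. Sections 3 and 4 state and discuss the two theorems, and Section 5 lists some remaining questions. The proofs are in Appendices A–C.

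## 2. Background on random fields and point processes

### 2.1. Gaussian random fields

Let $\mathcal X_d$ be the class of centered, stationary, isotropic, non-constant Gaussian fields on $\mathbb R^d$ with almost surely $C^2$ sample paths. The spectral measure of $X$ is denoted by $F_X$, or $F$. An atom at the origin does not affect the critical points, so we remove it. We do not normalize the variance. Put
$$
g_X^2=\frac1d\int|\omega|^2F_X(d\omega),\qquad h_X^2=\frac1{d(d+2)}\int|\omega|^4F_X(d\omega).
$$
The gradient $X'(t)$ and the Hessian $X''(t)$ are independent. The gradient has law $\mathcal N(0,g_X^2I)$. The Hessian has the law of $h_XH$, where $H$ is the centered symmetric Gaussian matrix with
$$
\mathbb E H_{ij}H_{kl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.
$$

We write $p_g$ for the density of $\mathcal N(0,g^2I)$ and $v_d$ for the volume of the unit ball. The uniform probability measure on the sphere of radius $r$ is $\sigma_r$, and $\sigma=\sigma_1$. The *random wave model* (RWM) is the field whose spectral measure is a multiple of some $\sigma_r$. Our Fourier transform is $\hat\phi(k)=\int\phi(t)e^{-ik\cdot t}dt$.

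### 2.2. Critical point process

Let $\mathcal L$ be a non-empty subset of $\{0,\dots,d\}$. The process $\mathbf Y_{\mathcal L}$ consists of the critical points of $X$ whose index, the number of negative eigenvalues of the Hessian, lies in $\mathcal L$. For an integrable Borel function $\phi:\mathbb R^d\to\mathbb R$, set
$$
N_{\mathcal L}(\phi)=\sum_{t\in\mathbf Y_{\mathcal L}}\phi(t),\qquad N_{\mathcal L}(W)=N_{\mathcal L}(\mathbf 1_W).
$$
For a symmetric matrix $M$, define
$$
\psi(M)=|\det M|\,\mathbf 1\{\text{index of }M\in\mathcal L\},\qquad \Psi_h(M)=\mathbb E\,\psi(M+hH).
$$
The index changes only where the determinant vanishes. Hence $\psi$ is locally Lipschitz, with gradient $O(|M|^{d-1})$. By the Kac–Rice formula, the intensity of $\mathbf Y_{\mathcal L}$ is
$$
\rho_{\mathcal L}=(2\pi)^{-d/2}\,\Psi_1(0)\,(h_X/g_X)^d. \tag{1}
$$

## 3. A lower bound for all linear statistics

### 3.1. Assumptions and discussion

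We assume only that $d\ge2$ and $X\in\mathcal X_d$. This covers the Matérn fields with $\nu>2$, the Bargmann–Fock field and the RWM. Variances are allowed to be infinite.

Neither the restriction on $d$ nor isotropy can simply be dropped. Let
$$
X(t)=\sum_{j=1}^d(\xi_j\cos t_j+\xi_j'\sin t_j)
$$
with independent standard normal coefficients. Then $N_{\mathcal L}([0,2\pi)^d)$ is deterministic. This field is stationary in every dimension and isotropic when $d=1$.

### 3.2. Main result

For a Poisson process of intensity $\rho$, the sum of $\phi$ over the points has variance $\rho\int\phi^2$.

**Theorem 1.** *For every $d\ge2$ there is $c_d>0$ such that, for all $X\in\mathcal X_d$, all non-empty $\mathcal L\subseteq\{0,\dots,d\}$ and all integrable $\phi$,*
$$
\operatorname{Var}N_{\mathcal L}(\phi)\ \ge\ c_d\,\rho_{\mathcal L}\int_{\mathbb R^d}\phi(t)^2\,dt. \tag{2}
$$

The proof is in Appendix B. Three consequences are immediate.

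(a) *Limiting variances.* For $\phi_n(t)=n^{-d}\phi(t/n)$ we get $n^d\operatorname{Var}N_{\mathcal L}(\phi_n)\ge c_d\rho_{\mathcal L}\int\phi^2$ for every $n$. This answers the positivity question of [7] for linear statistics in dimension $d\ge2$, for every $\mathcal L$. Also, $\operatorname{Var}N_{\mathcal L}(W)\ge c_d\,\mathbb EN_{\mathcal L}(W)$ for every bounded Borel set $W$. So hyperuniformity cannot even be approached within the class.

(b) *Quadrature.* The unbiased estimator $N_{\mathcal L}(\phi)/\rho_{\mathcal L}$ of $\int\phi$ has mean squared error at least $c_d$ times that of Poisson sampling at the same intensity. This remains true if $\phi$ is smooth and the covariance is tuned to $\phi$.

(c) *Linear prediction.* If $\phi$ vanishes on $W$ and $b\in\mathbb R$, then
$$
\mathbb E\{N_{\mathcal L}(W)-b-N_{\mathcal L}(\phi)\}^2\ge c_d\,\rho_{\mathcal L}|W|.
$$
Linear prediction of a count from the points outside the window therefore leaves an error of at least Poisson order.

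## 4. The most repulsive model in high dimension

Let $W_n=[-n/2,n/2]^d$ for real $n>0$. In the spirit of [5] and [7, Appendix B], we measure large-scale repulsion by
$$
I_{\mathcal L}(X)=\liminf_{n\to\infty}\frac{\operatorname{Var}N_{\mathcal L}(W_n)}{\mathbb EN_{\mathcal L}(W_n)},\qquad I^*_{d,\mathcal L}=\inf_{X\in\mathcal X_d}I_{\mathcal L}(X).
$$
This index is invariant under dilations and equals 1 for a Poisson process. Theorem 1 gives $I^*_{d,\mathcal L}>0$ for $d\ge2$.

**Theorem 2.** *There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$ and every non-empty $\mathcal L\subseteq\{0,\dots,d\}$:*

*(i)* $(1-e^{-cd})\,I_{\mathcal L}(\mathrm{RWM})\le I^*_{d,\mathcal L}\le I_{\mathcal L}(\mathrm{RWM})$;

*(ii)* $(cd)^{d/2}\le I^*_{d,\mathcal L}\le(Cd)^{d/2}$.

*(iii) Moreover, for $\mathcal L=\{0,\dots,d\}$, as $d\to\infty$,*
$$
I^*_{d,\mathcal L}\sim\frac{\sqrt3}{1296\,e\sqrt{2\pi}}\;d^{9/2}\left(\frac{16\,d}{27\,e^2}\right)^{d/2}.
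$$

The proof is in Appendix C. A pair correlation function bounded by 1 forces $I_{\mathcal L}\le1$. Thus, in all sufficiently high dimensions, no critical point process is purely repulsive, not even the process of local maxima. Part (i) is a large-scale, high-dimensional counterpart of the local planar result of [13].

## 5. Conclusion and perspectives

In dimension $d\ge2$, isotropic critical point processes can reduce Poisson variances by at most a bounded factor. Three questions remain. First, $c_d$ comes from a compactness argument, and useful numerical values of $c_2$ and $c_3$ would need a different method. Second, we have not determined the first dimension in which over-dispersion is forced, nor whether the infimum $I^*_{d,\mathcal L}$ is attained. Third, we have not treated bilinear statistics such as estimators of Ripley's $K$-function.

## Appendix A. Conditional chaos components

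In Appendices A and B, $d\ge2$ and $\mathcal L$ are fixed, and we omit the subscript $\mathcal L$.

### A.1. Elementary estimates

For every polynomial $P$, stationary phase gives
$$
\Big|\int P(u)e^{it\cdot u}\sigma(du)\Big|\le C_P(1+|t|)^{-(d-1)/2}. \tag{3}
$$
There is $c>0$ such that, in the sense of quadratic forms,
$$
\int uu^\top(1-\cos t\cdot u)\,\sigma(du)\ge c\min(1,|t|^2)I,\qquad \int uu^\top(1+\cos t\cdot u)\,\sigma(du)\ge cI. \tag{4}
$$
This follows from Taylor expansion for small $t$, from (3) for large $t$, and from strict positivity and compactness in between.

If $(V_1,V_2)$ is a centered Gaussian vector, $a>0$ and $m\ge1$, then
$$
\mathbb E\big[e^{-a|V_1|^2}(1+|V_2|)^m\big]\le C_m\det(I+2a\operatorname{Var}V_1)^{-1/2}\,(1+\mathbb E|V_2|^2)^{m/2}. \tag{5}
$$
Indeed, weighting the law by $e^{-a|V_1|^2}$ gives a centered Gaussian law with smaller covariance.

### A.2. Splitting the field

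A *splitting* of $X$ is a pair of rotation-invariant measures with $F_A+F_B\le F$ and $F_B\neq0$. We realize $X$ as the sum of independent fields $A$, $B$ and a remainder, and put $U=X-A$. Write
$$
\mathcal JA=(A',A''),\qquad R(v,M)=p_{g_U}(v)\Psi_{h_U}(M).
$$
For $q\ge1$, define the stationary field
$$
Z_q(t)=\frac1{q!}\big\langle\nabla^qR\{\mathcal JA(t)\},\ {:}\mathcal JB(t)^{\otimes q}{:}\big\rangle,
$$
where the colons denote the Wick product. Its covariance function is radial and equals
$$
\Gamma_q(t)=\frac1{q!}\int\mathbb E\big[K(\boldsymbol\omega;t)\overline{K(\boldsymbol\omega;0)}\big]\,e^{it\cdot(\omega_1+\dots+\omega_q)}F_B^{\otimes q}(d\boldsymbol\omega), \tag{6}
$$
with
$$
K(\boldsymbol\omega;t)=\nabla^qR\{\mathcal JA(t)\}[\mathbf e(\omega_1),\dots,\mathbf e(\omega_q)],\qquad \mathbf e(\omega)=(i\omega,-\omega\omega^\top).
$$
If $F_B$ vanishes near the origin and $q\ge5$, then $\Gamma_q$ is integrable by (3). Let $s_X(k)$ be the supremum of $\hat\Gamma_q(k)$ over all such splittings and all $q\ge5$.

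**Lemma 1.** *Let $\phi$ be integrable and $N(\phi)\in L^2$.*

*(i) For every splitting and $q\ge1$, the projection of $N(\phi)$ on $L^2(A)\otimes\mathcal H_q(B)$ is $\int\phi(t)Z_q(t)dt$. Here $\mathcal H_q(B)$ is the $q$th Wiener chaos of $B$.*

*(ii) If $s_X(k)>c\rho$ for all $k\neq0$, then $\operatorname{Var}N(\phi)\ge c\rho\int\phi^2$.*

*Proof.* (i) Let $V\in L^2(A)\otimes\mathcal H_q(B)$ be a polynomial in finitely many values of $A$ and $B$. Such variables are dense in that space. The critical points of $X$ are almost surely non-degenerate [2, Proposition 2.1]. The weighted Kac–Rice formula [3, Theorem 6.4], extended by monotone convergence, gives
$$
\mathbb E[N(\phi)V]=\int\phi(t)\,p_{g_X}(0)\,\mathbb E[\psi\{X''(t)\}V\mid X'(t)=0]\,dt.
$$
The factor multiplying $\phi(t)$ is the limit of $\mathbb E[p_\varepsilon\{X'(t)\}\psi\{X''(t)\}V]$ as $\varepsilon\to0$. By Gaussian integration by parts, the projection of $p_\varepsilon\{X'(t)\}\psi\{X''(t)\}$ is $Z_q(t)$ with $g_U^2$ replaced by $g_U^2+\varepsilon^2$. This converges to $Z_q(t)$ in $L^2$.

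(ii) The stationary process $x\mapsto N\{\phi(\cdot-x)\}$ is continuous in $L^1$. It is also continuous in $L^2$, because its squares are uniformly integrable. After centering, it has a spectral measure $\mathfrak m$ of total mass $\operatorname{Var}N(\phi)$.

By (i), the process is the sum of $\int\phi(t-x)Z_q(t)dt$ and an uncorrelated process. Hence $\mathfrak m\ge(2\pi)^{-d}|\hat\phi|^2\hat\Gamma_q\,dk$ for each choice allowed in the definition of $s_X$. Each $\hat\Gamma_q$ is continuous. So $\mathfrak m\ge c\rho(2\pi)^{-d}|\hat\phi|^2dk$ near every $k\ne0$, and therefore everywhere. Plancherel's identity concludes the proof. ∎

## Appendix B. Proof of Theorem 1

We bound $s_X(k)/\rho$ from below. Lemma 2 shows that the chaos kernels cannot all vanish at a given total frequency. Lemma 3 turns this into a bound when $B$ has frequencies at least comparable to $|k|$. Lemma 4 treats the remaining case, where the field is nearly quadratic at the scale $1/|k|$.

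### B.1. Auxiliary results

Let $R_1(v,M)=p_1(v)\Psi_1(M)$ and $\mathbf e_{a,b}(\omega)=(ia\omega,-b\omega\omega^\top)$.

**Lemma 2.** *Let $a,b\ge0$ be not both zero, let $r>0$, and let $k\in\mathbb R^d$. There are $q\ge5$ and vectors $\omega_1,\dots,\omega_q$ of norm $r$, not all collinear, with sum $k$, such that*
$$
\nabla^qR_1(0)[\mathbf e_{a,b}(\omega_1),\dots,\mathbf e_{a,b}(\omega_q)]\ne0. \tag{7}
$$

*Proof.* Take a basis $u=(u_1,\dots,u_d)$ of vectors of norm $r$. For $z\in\mathbb R^d$ and $\theta$ in the torus, put
$$
f(z,\theta)=R_1\Big(-a\sum_jz_j\sin\theta_j\,u_j,\ -b\sum_jz_j\cos\theta_j\,u_ju_j^\top\Big).
$$
Let $f_n(z)$, $n\in\mathbb Z^d$, be its Fourier coefficients in $\theta$. The function $R_1$ is entire, and its argument equals $\frac12\sum_{j,\pm}z_je^{\pm i\theta_j}\mathbf e_{a,b}(\pm u_j)$. So the Taylor coefficients of $f_n$ of degree $q$ are linear combinations of the expressions in (7), taken at sequences of vectors $\pm u_j$ in which $u_j$ has net multiplicity $n_j$.

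Let $n\in(2\mathbb Z)^d$ and $z=(\lambda,\dots,\lambda)$. As $\lambda\to\infty$,
$$
f_n(z)\sim\begin{cases}c\,\lambda^{-d}|\det u|^{-1}&\text{if }b=0,\\ c\,|\det u|&\text{if }a,b>0,\\ c_n\lambda^d|\det u|^2&\text{if }a=0,\end{cases} \tag{8}
$$
where $c>0$ and $c_n\ne0$ do not depend on $u$. To see this, note that $\lambda^{-d}\Psi_1(\lambda M)\to\psi(M)$ locally uniformly. By Sylvester's law of inertia,
$$
\psi\Big(\sum_jx_ju_ju_j^\top\Big)=|\det u|^2\prod_j|x_j|\;\mathbf 1\big[\#\{j:x_j<0\}\in\mathcal L\big].
$$
If $a>0$, apply Laplace's method at the points $\theta\in\{0,\pi\}^d$, where $e^{in\cdot\theta}=1$. If $a=0$, averaging over the shifts $\theta_j\mapsto\theta_j+\pi$ replaces the indicator by a positive constant. All even Fourier coefficients of $|\cos|$ are non-zero, so (8) follows.

If $k\neq0$, choose an integer $m\ge2$ and a basis with $k=2m(u_1+u_2)$. By (8), $f_{(2m,2m,0,\dots,0)}$ is not identically zero. A non-zero Taylor coefficient gives (7), with $q\ge4m$ and with both $u_1$ and $u_2$ present.

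Let $k=0$ and suppose that the conclusion fails. The expression in (7) then also vanishes on collinear zero-sum configurations with $q\ge5$, as one sees by slightly rotating one antipodal pair. Thus $f_0$ is a polynomial. It is even in each $z_j$. It grows at most linearly in each $z_j$, because $u_ju_j^\top$ has rank one. Hence $f_0\equiv R_1(0)>0$ for every basis. This contradicts (8), since $|\det u|$ can be varied. ∎

**Lemma 3.** *For every $J\ge1$ there is an integer $Q\ge5$ with the following property. Suppose that $F_B$ is supported in $\{\kappa\le|\omega|\le2\kappa\}$, that $F_A$ is supported in $\{|\omega|\le\kappa/Q\}$, and that*
$$
h_A\le\kappa g_U/Q,\qquad h_A\le Jh_U,\qquad|k|\le J\kappa.
$$
*Then*
$$
s_X(k)\ge\frac\rho Q\Big(\frac{h_X}{\kappa g_U}\Big)^d\Big(\frac{g_B}{g_U}\Big)^{2Q}.
$$

*Proof.* Suppose that there is a sequence of counterexamples with $Q\to\infty$. We may rescale space and amplitude so that $\kappa=g_U=1$. Then $g_B\le1$ and $g_X^2=1+g_A^2$. Set
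$$
\lambda=g_B\max(1,1/h_U),\qquad a=g_B/\lambda,\qquad b=g_B/(\lambda h_U),\qquad\tilde F=F_B/g_B^2.
$$
We have $\max(a,b)=1$, and the mass of $\tilde F$ lies in $[d/4,d]$. Pass to a subsequence along which $a$, $b$, $k$ and $\vartheta=h_A/h_U$ converge, $\tilde F$ converges weakly, and $g_A$ converges in $[0,\infty]$. Limits carry a star.

*Step 1: the limiting covariance.* Fix $q\ge5$. Let $S(t)=\nabla^qR_1\{A'(t),A''(t)/h_U\}$, and let $S(t)[\boldsymbol\omega]$ be its value on $\mathbf e_{a,b}(\omega_1),\dots,\mathbf e_{a,b}(\omega_q)$. Since $R(v,M)=h_U^dR_1(v,M/h_U)$, formula (6) reads
$$
\tilde\Gamma(t):=\frac{q!\,g_X^d}{\lambda^{2q}h_U^{2d}}\Gamma_q(t)=\int g_X^d\,\mathbb E\big\{S(t)[\boldsymbol\omega]\,\overline{S(0)[\boldsymbol\omega]}\big\}\,e^{it\cdot\sum_j\omega_j}\tilde F^{\otimes q}(d\boldsymbol\omega).
$$
Each derivative of $R_1$ is $O\{e^{-|v|^2/4}(1+|M|)^d\}$. The spatial derivative of $(A',A''/h_U)$ has second moment $O(Q^{-2})$. Hence (5) gives
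$$
g_X^d\,\mathbb E|S(0)|^2\le C,\qquad g_X^d\,\mathbb E|S(t)-S(0)|^2\le C|t|^2Q^{-2}.
$$
By (3), it follows that $|\tilde\Gamma(t)|\le C(1+|t|)^{-q(d-1)/2}$, which is integrable.

The law of $A'(0)$, multiplied by $g_X^d$, converges against continuous functions with Gaussian decay. Its limit $\nu$ is the Dirac mass at 0, a multiple of a non-degenerate Gaussian law, or a multiple of Lebesgue measure. Therefore
$$
\tilde\Gamma(t)\to\int\Theta(\boldsymbol\omega)e^{it\cdot\sum_j\omega_j}\tilde F_*^{\otimes q}(d\boldsymbol\omega),\qquad \Theta(\boldsymbol\omega)=\int\mathbb E\big|\nabla^qR_1(v,\vartheta_*H)[\boldsymbol\omega]\big|^2\nu(dv),
$$
where $[\boldsymbol\omega]$ now uses $a_*,b_*$. The image of $\Theta\tilde F_*^{\otimes q}$ under summation has a continuous density $\chi$. By dominated convergence, the Fourier transform of $\tilde\Gamma$ at $k$ tends to $(2\pi)^d\chi(k_*)$.

*Step 2: choice of $q$.* Let $r$ belong to the support of the radial part of $\tilde F_*$. Put $\varsigma=0$ if $\nu$ is the Dirac mass, and $\varsigma=1$ otherwise. Apply Lemma 2 to $r$, $k_*$ and the parameters $a_*/\sqrt{1+\varsigma^2}$ and $b_*/\sqrt{1+\vartheta_*^2}$. It provides $q$ and a configuration $\boldsymbol\omega^\circ$.

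The average of $\nabla^qR_1(v,\vartheta_*H)[\boldsymbol\omega^\circ]$ over $H$ and $v\sim\mathcal N(0,\varsigma^2I)$ is a positive multiple of the expression in (7). So $\Theta(\boldsymbol\omega^\circ)>0$.

Since $\boldsymbol\omega^\circ$ is not collinear, summation is a submersion on the product of spheres near $\boldsymbol\omega^\circ$. This holds uniformly for radii $r_1,\dots,r_q$ close to $r$. For such radii, the image of $\Theta\,\sigma_{r_1}\otimes\dots\otimes\sigma_{r_q}$ dominates a fixed positive multiple of Lebesgue measure on a fixed ball around $k_*$. Integrating over the radii gives $\chi(k_*)>0$.

Finally, use (1), $\lambda\ge g_B$ and $h_X^2\le(1+J^2)h_U^2$. Far enough along the subsequence we obtain $s_X(k)\ge c\rho h_X^dg_B^{2q}$, with $c>0$ and $q$ fixed. This is a contradiction for large $Q$. ∎

In the next lemma and in Section B.2, we normalize $|k|=1$ and choose the amplitude of $X$ so that
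$$
m_X(d\omega)=\min(1,|\omega|^2)\,|\omega|^2F(d\omega)
$$
is a probability measure. These rescalings preserve $s_X(k)/\rho$.

**Lemma 4.** *If $m_X$ converges weakly to the Dirac mass at 0 along a sequence of fields, then $s_X(k)/\rho$ is bounded away from zero along a subsequence.*

*Proof. Step 1: the splitting.* For each fixed $\varepsilon>0$ we have $\int_{|\omega|>\varepsilon}|\omega|^2F(d\omega)\to0$. We can therefore let $\varepsilon\to0$ so slowly that this still holds. Let $\kappa>0$ be a median of $|\omega|$ under $m_X$. Eventually $\kappa\le\varepsilon$ and
$$
\int_{\kappa\le|\omega|\le\varepsilon}|\omega|^2F(d\omega)\ge1/(3\varepsilon^2).
$$
Let $F_B$ be the multiple of the restriction of $F$ to this annulus for which $g_B=1$. The multiplier tends to zero. Put $F_A=\mathbf 1_{|\omega|\le\varepsilon}F-F_B$. Then
$$
g_U\to1,\qquad g_A\to\infty,\qquad h_B\to0,\qquad h_A\to h_*=\{d(d+2)\}^{-1/2},
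$$
and eventually $\int_{|\omega|\le\kappa}|\omega|^4F_A(d\omega)\ge1/3$. We take $q=5$ and pass to a subsequence with $h_A/h_X\to b\in[0,1]$.

*Step 2: domination.* Expand $h_X^{-d}Z_5$ in Wick monomials of $(B',B''/h_B)$. For $j\ge1$, put one derivative on $\psi$ and the others on the Gaussian density. Since $h_B\le h_U$, this gives
$$
h_B^j|\nabla^j\Psi_{h_U}(M)|\le Ch_B(h_U+|M|)^{d-1}.
$$
So all coefficients are bounded by $Ce^{-c|A'|^2}(1+|A''|)^d$. Those of the monomials involving $B''$ carry an additional factor $h_B$.

By (3), the covariances of $(B',B''/h_B)$ at lag $t$ are $O\{(1+\kappa|t|)^{-(d-1)/2}\}$. The vectors $A'(t)+A'(0)$ and $A'(t)-A'(0)$ are independent. By (4), their covariance matrices are at least $cg_A^2I$ and $c\min(|t|,1/\kappa)^2I$ respectively. Thus (5) yields
$$
g_A^dh_X^{-2d}|\Gamma_5(t)|\le C(1+\kappa|t|)^{-d}\{1+\min(|t|,1/\kappa)\}^{-d}\le C(1+|t|)^{-d}. \tag{9}
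$$

*Step 3: the limit.* Fix $t$. The covariance between $B'(t)$ and $B'(0)$ tends to $I$, and the terms involving $B''$ are negligible. Both $A''(t)-A''(0)$ and $A'(t)-A'(0)-A''(0)t$ tend to zero in $L^2$. By Gaussian regression, this remains true conditionally on $A'(0)=v$. Integrating over $v$, we find
$$
g_A^dh_X^{-2d}\Gamma_5(t)\to\frac{(2\pi)^{-d/2}}{5!}\,\mathbb E\Big[w^2\int\big\langle\nabla^5p_1(v),\nabla^5p_1(v+Mt)\big\rangle dv\Big].
$$
Here $M=h_*H$ and $w=\Psi_{\sqrt{1-b^2}}(bH)$, so $\mathbb Ew=\Psi_1(0)>0$. By Step 2 and Fatou's lemma, the right side is $O\{(1+|t|)^{-d}\}$ even with absolute values inside the integral.

As $\Gamma_5$ is radial and $|k|=1$, we have $\hat\Gamma_5(k)=\int\Gamma_5(t)\hat\sigma(t)dt$. By (3) and (9), dominated convergence and Fubini's theorem apply to this integral. They give
$$
g_A^dh_X^{-2d}\,\hat\Gamma_5(k)\to\frac{(2\pi)^{-d/2}}{5!}\,\mathbb E\Big[\frac{w^2}{|\det M|}\int|M^{-1}u|^{10}e^{-|M^{-1}u|^2}\sigma(du)\Big]>0.
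$$
By (1), eventually $s_X(k)/\rho\ge ch_X^d\ge ch_A^d$, which is bounded below. ∎

### B.2. Proof of Theorem 1

There are finitely many sets $\mathcal L$. By Lemma 1(ii), it is therefore enough to exclude a sequence of pairs $(X,k)$ with $k\neq0$ and $s_X(k)/\rho\to0$.

Normalize such a sequence as above. By Lemma 4, there is $\varepsilon\in(0,1)$ such that $m_X(|\omega|\ge\varepsilon)\ge\varepsilon$ along a subsequence. Constants below may depend on $\varepsilon$. We have
$$
\varepsilon\le\int_{|\omega|\ge\varepsilon}|\omega|^2F(d\omega)\le\varepsilon^{-2},\qquad\int_{|\omega|<\varepsilon}|\omega|^4F(d\omega)\le1. \tag{10}
$$
If $F_A$ is carried by $\{|\omega|<\varepsilon\}$, then $h_A\le1$ and $h_U\ge c$. Choose $J\ge1/\varepsilon$ such that $h_A\le Jh_U$ for all such splittings, and take $Q$ from Lemma 3.

*Choice of $B$.* Put $T=C_0h_X$. For $C_0$ large, Markov's inequality gives $\int_{|\omega|\ge T}|\omega|^2F(d\omega)\le\varepsilon/2$. So the shells $\{\kappa\le|\omega|<2\kappa\}$ with $\kappa=2^j\varepsilon<T$, $j\ge0$, carry at least $\varepsilon/2$ of the measure $|\omega|^2F$. The sum of $\log^{-2}(2T/\kappa)$ over these shells is bounded. Hence the restriction $F_B$ of $F$ to one of them satisfies
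$$
g_B^2\ge c\log^{-2}(2T/\kappa).
$$

*Choice of $A$.* Put $G=Q/\varepsilon$. If $g_X\le G$, take $A=0$. Otherwise, let $F_A$ be the restriction of $F$ to a ball $\{|\omega|<r\}$ plus a fraction of its mass on the boundary, chosen so that $g_U=G$. By (10), $r<\varepsilon$ and
$$
1\ge\int_{|\omega|<\varepsilon}|\omega|^4F_U(d\omega)\ge r^2(dG^2-\varepsilon^{-2})\ge r^2G^2.
$$
So $r\le\kappa/Q$ and $h_A\le1\le\kappa g_U/Q$.

In both cases Lemma 3 applies and $g_U\le G$. It gives
$$
s_X(k)/\rho\ge c\,(T/\kappa)^d\log^{-2Q}(2T/\kappa).
$$
Since $T/\kappa>1$, the right side is bounded away from zero. This contradiction proves the theorem. ∎

## Appendix C. Proof of Theorem 2

From now on $c$ and $C$ are absolute constants, $d$ is large, and all estimates are uniform in $\mathcal L$. We normalize $g_X=h_X=1$, so that $\rho$ does not depend on $X$. Put $\Lambda=d+2$ and $\Phi=\Psi_1/\Psi_1(0)$. The RWM has $F=(d/\Lambda)\sigma_{\sqrt\Lambda}$.

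We use the splitting $A=0$, $B=X$, which gives the usual chaos expansion [8, 11]. Let $K_q(\boldsymbol\omega)$ be the $q$th derivative of $e^{-|v|^2/2}\Phi(M)$ at 0, evaluated on $\mathbf e(\omega_1),\dots,\mathbf e(\omega_q)$. Let $\mathcal F_n=n^{-d}|\hat{\mathbf 1}_{W_n}|^2$ be the Fejér kernel. When the variance is finite, Lemma 1(i) gives
$$
\frac{\operatorname{Var}N(W_n)}{\rho^2n^d}=\sum_{q\ge1}V_{q,n},\qquad V_{q,n}=\frac1{q!}\int|K_q(\boldsymbol\omega)|^2\,\mathcal F_n\Big(\sum_j\omega_j\Big)F^{\otimes q}(d\boldsymbol\omega). \tag{11}
$$
For fixed $d$ and $r_0>0$,
$$
\sup_{r\ge r_0}\int\mathcal F_n\,d\sigma_r\to0\qquad(n\to\infty). \tag{12}
$$
Indeed, on the part of the sphere where $|\omega_j|\ge r/\sqrt d$, the $j$th factor of $\mathcal F_n$ is at most $4d/(nr^2)$. This part consists of two Lipschitz graphs over the other coordinates, and each other factor has integral $2\pi$.

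### C.1. Auxiliary results

**Lemma 5.** *We have $(cd)^{d/2}\le\rho\le(Cd)^{d/2}$. If $\mathcal L=\{0,\dots,d\}$, then $\rho\sim4/(\pi v_d)$, and the second derivative of $s\mapsto\Phi(sI)$ at 0 is $O(1)$.*

*Proof.* Write $H=\sqrt2\,G+\xi I$, where $G$ is a GOE matrix with diagonal variance 1 and $\xi$ is an independent standard normal variable. Let $\varrho_n$ be the mean eigenvalue density, of total mass 1, of the $n\times n$ GOE. Fyodorov's formula [10] states that
$$
\mathbb E|\det(G+yI)|=2^{3/2}\,\Gamma\{(d+3)/2\}\,e^{y^2/2}\varrho_{d+1}(y).
$$
Moreover, $\sqrt n\,\varrho_n(\sqrt n\,x)\to\sqrt{2-x^2}/\pi$ uniformly for $|x|\le1$; see [9, 14]. Integrating over $\xi$, where the range $|\xi|>\sqrt d$ is negligible, gives
$$
\mathbb E|\det H|\sim2^{(d+5)/2}\,\Gamma\{(d+3)/2\}/(\pi\sqrt d).
$$
With (1), this yields $\rho\sim4/(\pi v_d)$ for all critical points. The same computation shows that the second derivative in question, which equals $\mathbb E[(\xi^2-1)|\det H|]/\mathbb E|\det H|$, tends to 1.

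The intensity of index $\ell$ is proportional to $\mathbb E\exp(-\mu_{\ell+1}^2/2)$, with a factor independent of $\ell$. Here the $\mu_j$ are the ordered eigenvalues of the GOE of size $d+1$; see [6] or [7, Theorem 1]. Since $\mathbb E\mu_j^2\le Cd$, Jensen's inequality places this expectation in $[e^{-Cd},1]$. The bounds for general $\mathcal L$ follow. ∎

Let $D=d+d(d+1)/2$. Let $\zeta(t)\in\mathbb R^D$ be the standardized version of $\mathcal JX(t)$, and let $\Sigma(t)=\mathbb E\zeta(t)\zeta(0)^\top$.

**Lemma 6.** *We have $|\Gamma_q(t)|\le C\rho^2\{8D\|\Sigma(t)\|\}^q$, where $\|\cdot\|$ is the operator norm. For $q\le4$, the kernel $K_q$ and its gradient are bounded by $d^C$ on $\{\max_j|\omega_j|\le2\sqrt\Lambda\}$.*

*Proof.* Let $\mathbb E_0$ denote expectation when the gradient is set to 0 and the law of the Hessian is weighted by $\psi/\mathbb E\psi(H)$. In terms of Hermite polynomials,
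$$
Z_q=\rho\sum_{|\alpha|=q}a_\alpha\mathrm{He}_\alpha(\zeta)/\alpha!,\qquad a_\alpha=\mathbb E_0\mathrm{He}_\alpha(\zeta).
$$
Hadamard's inequality and Lemma 5 give $\|\psi(H)\|_2\le C^d\|\psi(H)\|_1$. By Cauchy–Schwarz, $\mathbb E_0e^{|\zeta|^2/8}\le C^D$. With $s=1/(8D)$, Mehler's formula and Jensen's inequality give
$$
\sum_\alpha s^{|\alpha|}\frac{a_\alpha^2}{\alpha!}\le(1-s^2)^{-D/2}\,\mathbb E_0e^{s|\zeta|^2}\le C.
$$
So $\sum_{|\alpha|=q}a_\alpha^2/\alpha!\le C(8D)^q$. This bounds the multilinear form that defines $K_q$. The covariance bound follows from $\|\Sigma^{\otimes q}\|=\|\Sigma\|^q$, as in Arcones' inequality [1]. ∎

Consider four vectors of norm $\sqrt\Lambda$ with sum zero, and put $a_j=\omega_1\cdot\omega_{j+1}/\Lambda$ for $j=1,2,3$. Complementary pairs have equal inner products. The numbers $x_j=(1+a_j)/2$ range over the simplex $x_j\ge0$, $x_1+x_2+x_3=1$.

**Lemma 7.** *We have $K_2(\omega,-\omega)=|\omega|^2(|\omega|^2/\Lambda-1)$. On the configurations just described, $K_4$ is a polynomial of degree at most 4 in $x$. There is $\tau=\tau(d,\mathcal L)\in\mathbb R$ such that, uniformly on the simplex,*
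$$
\begin{aligned}
\frac{K_4}{\Lambda^2}={}&(1+2\tau)\sum_ja_j^2+2\sum_ja_j\{\tau+(1-\tau)a_j^2\}+(1-2\tau)\sum_ja_j^4\\
&-16\tau a_1a_2a_3+2(3\tau-1)\sum_{i<j}a_i^2a_j^2+O\Big(\frac{1+|\tau|}d\Big).
\end{aligned} \tag{13}
$$
*If $\mathcal L=\{0,\dots,d\}$, then $\tau=O(1/d)$.*

*Proof.* Let $\partial$ be the gradient on symmetric matrices for the trace inner product. For invertible $S$ we have $\psi(S^\top MS)=(\det S)^2\psi(M)$. Differentiating at $S=I$ gives $M\,\partial\psi=\psi I$ almost everywhere. Gaussian integration by parts turns this into
$$
\mathcal D\Phi=\Phi I-M\,\partial\Phi,\qquad\mathcal D=(\operatorname{tr}\partial)\partial+2\partial^2. \tag{14}
$$
The homogeneous Taylor terms $\Phi_j$ of $\Phi$ are orthogonally invariant, hence polynomials in $T_m=\operatorname{tr}M^m$. With $T_0=d$, the rules of differentiation are
$$
\partial T_m=mM^{m-1},\qquad\sum_k\partial_{ik}(M^m)_{kj}=\frac12\Big(mM^{m-1}+\sum_{l=0}^{m-1}T_lM^{m-1-l}\Big)_{ij}.
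$$

The terms of degree 0 in (14) give, for some $\tau$,
$$
\Phi_2=\{\tau T_1^2+(1-\tau)T_2\}/(2\Lambda).
$$
This proves the formula for $K_2$. The second derivative of $\Phi(sI)$ at 0 is $\{\tau d^2+(1-\tau)d\}/\Lambda$, so Lemma 5 gives the last assertion.

The operator $\mathcal D$ annihilates every principal minor. Indeed,
$$
\mathcal D_{ij}=\int\omega_i\,(\omega^\top\partial\,\omega)(\omega^\top\partial\,e_j)\,F(d\omega),
$$
and the minors of $M+\omega y^\top$ and of $M+y\omega^\top$ are affine in $y$. The sum of the $4\times4$ principal minors contains the term $T_1^4/24$. It vanishes on matrices of rank at most 3, so it does not contribute to $K_4$ on zero-sum configurations. After subtracting a multiple of it, we may write
$$
\Phi_4=y_1T_1^2T_2+y_2T_2^2+y_3T_1T_3+y_4T_4.
$$

Compare the coefficients of $T_1^2I$, $T_2I$, $T_1M$ and $M^2$ in (14). The dimension enters the left side only through $T_0$, and we get
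$$
d\,(2y_1,\ 2y_1+4y_2,\ 4y_1+3y_3,\ 3y_3+4y_4)+O(|y|)=\frac{(\tau,\ 1-\tau,\ -2\tau,\ 2\tau-2)}{2\Lambda}.
$$
Hence
$$
d\Lambda\,y=\Big(\frac\tau4,\ \frac{1-2\tau}8,\ -\frac{2\tau}3,\ \frac{3\tau-1}4\Big)+O\Big(\frac{1+|\tau|}d\Big).
$$
In the directions $\omega_j\omega_j^\top/\Lambda$, the mixed fourth derivatives of the four monomials of $\Phi_4$ are
$$
8\sum_ja_j^2,\qquad8\sum_ja_j^4,\qquad24a_1a_2a_3,\qquad8\sum_{i<j}a_i^2a_j^2.
$$
The terms of $K_4$ with four derivatives in $v$ contribute $\Lambda^2\sum_ja_j^2$. Those with two contribute $2\Lambda^2\sum_ja_j\{\tau+(1-\tau)a_j^2\}$. Adding all the terms gives (13). ∎

### C.2. Zero-sum configurations

Put $J_2=(2\pi)^d/(v_d\Lambda^{d/2})$, so that $J_2=e^{O(d)}$. For $q=3,4$, let $J_q$ be $(2\pi)^d$ times the density of $\sigma_{\sqrt\Lambda}^{*q}$ at the origin. Let $\beta=|S^{d-2}|/|S^{d-1}|\sim\sqrt{d/(2\pi)}$. At radius $s<2$, the density of $\sigma*\sigma$ is $\beta(1-s^2/4)^{(d-3)/2}/(dv_ds)$. Therefore
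$$
\frac{J_3}{J_2}=\frac\beta d\Big(\frac{\sqrt3}2\Big)^{d-3},\qquad\frac{J_4}{J_2}=\frac{\beta^2}d\int_0^2\Big(s-\frac{s^3}4\Big)^{d-3}ds\sim\frac2{3\sqrt{2\pi d}}\Big(\frac4{3\sqrt3}\Big)^{d-3}, \tag{15}
$$
where the last step is Laplace's method at $s=2/\sqrt3$.

For $q=3,4$ and radii $r_j$, consider the measure $\delta(\sum_j\omega_j)\prod_j\sigma_{r_j}(d\omega_j)$. Let $\mathcal G$ be the Gram matrix of $\omega_1,\dots,\omega_{q-1}$. By the Wishart change of variables, the image of this measure under $\mathcal G$ has density
$$
c_{d,q}\prod_jr_j^{2-d}\,(\det\mathcal G)^{(d-q)/2} \tag{16}
$$
on the positive definite part of the affine space $\{\mathcal G_{jj}=r_j^2\ (j<q),\ \sum_{i,j}\mathcal G_{ij}=r_q^2\}$. This space is a point for $q=3$ and a plane for $q=4$. Changing the radii translates it.

When all radii equal $\sqrt\Lambda$, write $\langle\cdot\rangle$ for the average under the normalized measure. For $q=4$, the point $x$ then has the Dirichlet density proportional to $(x_1x_2x_3)^{(d-4)/2}$. Define
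$$
w_q=\frac1{q!}\Big(\frac d\Lambda\Big)^qJ_q\,\langle|K_q|^2\rangle,\qquad w=w_3+w_4.
$$
We claim that
$$
cJ_4\le w_4\le w\le d^CJ_3. \tag{17}
$$
The upper bound follows from Lemma 6 and (15).

For the lower bound, the main term of (13) equals $2\tau-2$ at a vertex of the simplex and $(2-10\tau)/27$ at its center. So $\sup|K_4|\ge c\Lambda^2$, whatever the value of $\tau$. Norms on polynomials of degree at most 4 are equivalent. After rescaling, the mean of $|K_4|^2$ on the disc of radius $d^{-1/2}$ around the center is therefore at least $c\Lambda^4d^{-4}\ge c$. The Dirichlet law dominates a constant multiple of the uniform law on this disc, which proves (17).

### C.3. Upper bound for the random wave model

We show that
$$
I_{\mathcal L}(\mathrm{RWM})\le(1+e^{-cd})\rho w. \tag{18}
$$

*Orders at most 4.* By (12), $V_{1,n}\to0$. On the sphere, $K_2$ is a polynomial in $|\omega_1+\omega_2|^2$, which vanishes at 0 by Lemma 7. So the second chaos has a bounded spectral density that tends to 0 at the origin, and $V_{2,n}\to0$. For $q=3,4$, the covariance is integrable by (3), and $V_{q,n}\to w_q$.

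For the orders $q\ge5$, we separate near and far pairs of cells as in [8]. Take $n$ to be an integer and tile $W_n$ by cubes $\Delta$ of side $1/\lceil\sqrt d\rceil$. Call two cubes *near* if their distance is at most $\eta\sqrt d$, where $\eta\in(0,1)$ will be chosen.

*Near pairs.* Let $t=re_1$ with $0<r\le1$. The covariance of $X'(t)-X'(0)$ lies between $\frac34r^2I$ and $3r^2I$, by Taylor's bounds for the cosine. That of the independent vector $X'(t)+X'(0)$ is therefore at least $I$. So the density of $\{X'(0),X'(t)\}$ at zero is at most $(C/r)^d$.

Condition on both gradients being zero. Conditioning reduces covariances, so each column of $X''(0)$ and $X''(t)$ has covariance at most $CI$. From the first columns we may subtract $\{X'(t)-X'(0)\}/r$, which shows that their covariances are at most $Cr^2I$.

By the two-point Kac–Rice formula [7, Theorem 2], the second-order intensity is at most the above density times the conditional mean of $|\det X''(0)\det X''(t)|$. The inequalities of Hadamard and Hölder bound it by $(Cd)^dr^{2-d}$. Since $|\Delta|\le d^{-d/2}$ and $|S^{d-1}|\le(C/d)^{d/2}$, we get
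$$
\mathbb EN(\Delta)^2\le C^d.
$$
In particular, (11) applies. The number of near pairs per unit volume is at most $|\Delta|^{-2}v_d(\eta\sqrt d+2)^d\le(C\eta d)^d$ for large $d$. By Cauchy–Schwarz and Lemma 5, they contribute at most $(C\eta)^d$ to $\sum_{q\ge5}V_{q,n}$. As $J_4\ge c^d$, we can fix $\eta$ so that this is at most $e^{-d}J_4$.

*Far pairs.* Each entry of $\Sigma(t)$ has the form $\int P(u)e^{i\sqrt\Lambda\,t\cdot u}\sigma(du)$, with $\deg P\le4$ and $|P|\le d^C$ on the sphere. Plancherel's identity, applied to $(P\sigma)*(P\sigma)$, gives
$$
\int\|\Sigma(t)\|^4dt\le d^CJ_4.
$$
Such an entry also equals $\beta\int_{-1}^1p(z)(1-z^2)^{(d-3)/2}e^{isz}dz$. Here $s=\sqrt\Lambda|t|$, and $p$ is a polynomial of degree at most 4 with coefficients bounded by $d^C$.

Suppose $|t|\ge\eta\sqrt d$. Deform the path into the two segments that join $\pm1$ to $i\eta/2$. On them, with $y=1-|\operatorname{Re}z|$,
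$$
|1-z^2|\le(1+\eta^2/4)\,y(2-y),\qquad|e^{isz}|\le e^{-\eta^2dy/2}.
$$
Treating $y\le1/2$ and $y\ge1/2$ separately gives $\|\Sigma(t)\|\le e^{-cd}$. By Lemma 6, the far pairs contribute at most
$$
d^C\int_{|t|\ge\eta\sqrt d}\|\Sigma(t)\|^5dt\le e^{-cd}J_4.
$$
Together with (17), these bounds prove (18).

### C.4. Lower bound for an arbitrary field

We show that every $X\in\mathcal X_d$ satisfies
$$
I_{\mathcal L}(X)\ge(1-e^{-cd})\rho w. \tag{19}
$$
We may assume that $I_{\mathcal L}(X)\le2\rho w$. Under the probability measure $\mu=|\omega|^2F/d$, the variable $|\omega|^2/\Lambda$ has mean 1. Put $m=\int\big||\omega|^2/\Lambda-1\big|\,\mu(d\omega)$.

*Step 1: the spectrum lies close to a sphere.* Let $\mathcal A$ be a compact annulus in $\{0<|\omega|<\sqrt\Lambda\}$, and let $\nu=\mathbf 1_{\mathcal A}|K_2(\omega,-\omega)|F$. Given $\varepsilon>0$, there is $r_0>0$ such that
$$
|K_2(\omega,\omega')|^2\ge(1-\varepsilon)|K_2(\omega,-\omega)K_2(\omega',-\omega')|
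$$
for $\omega,\omega'\in\mathcal A$ with $|\omega+\omega'|<r_0$. The measure $\nu*\nu$ is rotation invariant, so (12) gives
$$
2V_{2,n}\ge(1-\varepsilon)\int\mathcal F_n\,d(\nu*\nu)-o(1).
$$
The integral equals $\int|\hat\nu(t)|^2\prod_j(1-|t_j|/n)_+dt$ and increases to $\int|\hat\nu|^2$. By Plancherel and Cauchy–Schwarz, this limit is at least $J_2\,\nu(\mathcal A)^2$.

As $\mathcal A$ exhausts the ball, $\nu(\mathcal A)$ tends to $dm/2$ by Lemma 7. Hence $d^2m^2J_2/8\le2w$, and in particular $m^2\le w/J_2$.

*Step 2: stability of the third and fourth chaos.* Put $\delta=1.01^d\sqrt{w/J_2}$. By (15) and (17),
$$
\delta\le e^{-cd},\qquad\delta^2J_3\le e^{-cd}w.
$$
By Markov's inequality, the shell $\mathcal S=\{\,||\omega|^2/\Lambda-1|\le\delta\}$ satisfies $\mu(\mathcal S)\ge1-1.01^{-d}$. So $F(\mathcal S)\ge(1-e^{-cd})d/\Lambda$.

For $q=3,4$, restrict the non-negative integral in (11) to $\mathcal S^q$. The corresponding covariance is integrable. So the restricted integral converges to
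$$
\frac{(2\pi)^d}{q!}\int_{\mathcal S^q}|K_q|^2\,\delta\Big(\sum_j\omega_j\Big)F^{\otimes q}(d\boldsymbol\omega).
$$

Fix radii in the shell and compare (16) with its value at equal radii $\sqrt\Lambda$. The affine spaces differ by a translation of size $O(\Lambda\delta)$. For $q=4$, keep only the translate of the region $\min_jx_j\ge1/10$, whose complement has Dirichlet probability at most $e^{-cd}$.

On the retained configurations, $\mathcal G/\Lambda$ is uniformly positive definite. So the density (16) changes by a factor $1+O(d\delta)$. By Lemma 6 and orthogonal invariance, $K_q$ changes by at most $d^C\delta$. It follows that
$$
\begin{aligned}
\liminf_nV_{3,n}&\ge(1-e^{-cd})\big(\sqrt{w_3}-d^C\delta\sqrt{J_3}\big)_+^2\ge w_3-e^{-cd}w,\\
\liminf_nV_{4,n}&\ge w_4-e^{-cd}J_4.
\end{aligned}
$$
With (17), this proves (19).

### C.5. End of the proof

Part (i) follows from (18) and (19), which also give $I^*_{d,\mathcal L}\sim\rho w$. Part (ii) then follows from Lemma 5, (15) and (17).

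For $\mathcal L=\{0,\dots,d\}$, the function $\Phi$ is even, so $w_3=0$. The Dirichlet law concentrates at the center of the simplex, and $\tau\to0$. Lemma 7 therefore gives
$$
w_4\sim\frac1{24}\Big(\frac2{27}\Big)^2d^4J_4=\frac{d^4J_4}{4374}.
$$
Lemma 5 and Stirling's formula give $\rho J_2\sim(4d/e)(\sqrt d/e)^d$. Multiplying by $d^4/4374$ and by the equivalent of $J_4/J_2$ in (15) yields (iii). ∎
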